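# When do Integrated Gradients pass the ablation test?

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated Gradient attributions for Gaussian Processes (GPs) and other models are commonly checked by ablation: resetting a feature with larger attribution to its baseline value should lower the prediction by more. We determine the models for which this premise holds for all inputs and baselines. Among locally Lipschitz functions on $\mathbb R^M$, $M\ge3$, they are exactly the additive models and the generalized linear models. For analytic models we solve the local problem, assuming only that both methods select the same top feature. One further family appears, namely link functions of a product of the features. We also classify the analytic models for which Integrated Gradients rank features like the Shapley value, and those for which the ranking survives a non-linear inverse link-function. As a consequence, every non-constant sparse variational GP with squared exponential kernel fails the ablation test in every region of its input space, even when its attributions are exact.

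## 1 Introduction

Feature attributions are hard to validate because the correct explanation of a prediction is rarely known. A common substitute is to delete features in the order of their attributions and to observe how quickly the prediction changes (Samek et al., 2017).

Seitz (2022) extends Integrated Gradients (Sundararajan et al., 2017) to GPs with non-Gaussian likelihoods, whose predictions pass through an inverse link-function. Some of the resulting formulas are approximate, and an ablation experiment serves to check them. The rationale, given in Appendix E.2 of that paper, is that coherent attributions should be ordered like the effects of deleting single features.

**Problem.** This rationale presumes that *exact* Integrated Gradients have the property. That is clear for an additive model, but an inverse link-function creates interactions among all features. For which models is the premise true?

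**Contribution.** Theorem 1 answers the question for locally Lipschitz models, a class that includes ReLU networks: with three or more features, the model must be additive or an increasing function of a linear index. Theorem 2 gives a local classification of analytic models under a much weaker hypothesis. It also covers the area under the deletion curve, Shapley values, changes of link and Riemann sums. Theorem 3 treats two features, where the problem becomes an overdetermined non-linear wave equation. Corollary 1 applies the results to GPs.

**Related work.** Existing characterizations concern equality of attribution *values*. Sun and Sundararajan (2011, Theorem 4.4) prove that Integrated Gradients (the Aumann–Shapley method) equal the Shapley value exactly for sums of an additive and a multilinear function. Ancona et al. (2018) show that attributions reproduce the effects of all deletions only in the absence of interactions. We replace equality of values by agreement on the top feature and find all models that this adds.

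The closest work on rankings is Hama et al. (2023), who give sufficient conditions. They show that the Shapley order optimizes the deletion area for increasing functions of additive models, such as logistic regression. The summary in their Section 3 states the same for Integrated Gradients. This is true for a linear index but not for a general additive one (Section 5.1), and our results determine its exact range of validity.

Freixas (2010) studies when the Shapley and Banzhaf values order the players of a finite game alike. Bilodeau et al. (2024) show that complete, linear attributions can be uninformative about counterfactual behavior over rich model classes. Butler et al. (2024) derive Integrated Gradients for GP regression. None of these works classifies the individual models that pass the ablation test.

**Outline.** Sections 2 and 3 introduce the models and attribution rules. Section 4 states the results, Section 5 gives examples and the application to GPs, and Section 6 discusses limitations. Proofs are in the appendices.

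**Notation.** We write $x\in\mathbb R^M$ for the input, $b$ for the baseline and $a=x-b$. The point $x^S$ is $x$ with the coordinates in $S$ replaced by those of $b$. Numerical and feature subscripts on a model $F$ denote partial derivatives. A *box* is a product of non-empty open intervals, and *analytic* means real-analytic. Further symbols are listed in Appendix A.

## 2 Gaussian Processes and inverse link-functions

A sparse variational GP (SVGP; Hensman et al., 2015) with kernel $k$ has Gaussian marginals $f(x)\sim\mathcal N(m(x),v(x))$, where
$$m(x)=k_U(x)^TK^{-1}\alpha,\qquad v(x)=k(x,x)-k_U(x)^TK^{-1}(K-S_U)K^{-1}k_U(x).$$
Here $K$ is the Gram matrix of the inducing points and $k_U(x)$ contains their covariances with $x$. The variational distribution is $\mathcal N(\alpha,S_U)$, with $S_U$ positive definite.

The quantity to be explained is the predictive mean
$$\mu(x)=\mathbb E[g(f(x))].$$
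The inverse link-function $g$ is continuous and grows at most exponentially. For the softmax, $f$ is a vector of independent SVGPs. As Seitz (2022) observes, the mean attribution of $g\circ f$ is the attribution of $\mu$. It therefore suffices to study deterministic models $F$.

## 3 Attribution and ablation

Integrated Gradients and their Riemann sums are
$$IG_k=a_k\int_0^1F_k(b+ta)\,dt,\qquad IG^R_k=\frac{a_k}{R}\sum_{r=1}^RF_k\Big(b+\frac rRa\Big).$$
For locally Lipschitz $F$, we call $IG_k$ *defined* if $F_k(b+ta)$ exists for almost every $t$, or if $a_k=0$, in which case $IG_k=0$.

The *ablation effect* of feature $k$ is
$$D_k=F(x)-F(x^{\{k\}}).$$
The *deletion curve* of an ordering $\pi$ of the features is $n\mapsto F(x)-F(x^{\{\pi(1),\dots,\pi(n)\}})$. Its *area* is the sum of its values.

Finally, $Sh$ is the Shapley value of the game $S\mapsto F(x^{S^c})$. The difference $Sh_j-Sh_k$ is a weighted average, with positive weights, of
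$$F(x^{S\cup\{k\}})-F(x^{S\cup\{j\}})$$
over the sets $S$ containing neither $j$ nor $k$. In particular,
$$Sh_j-Sh_k=D_j-D_k\quad\text{if }a_l=0\text{ for all }l\ne j,k.\tag{1}$$

**Definition 1.** Two attribution rules *agree locally* for $F$ if there is a box such that, for all $x,b$ in it, some feature maximizes both rules.

**Definition 2.** A model is *additive* if $F=\sum_if_i(x_i)$, and *multilinear* if it is affine in each coordinate separately. It is an *index model* on a box if, on that box,
$$F(x)=G\Big(\sum_iw_ix_i\Big)\qquad\text{or}\qquad F(x)=G\Big(\sum_i\log|x_i-s_i|\Big).$$
Here $G$ is continuously differentiable with $G'\neq0$, and no $x_i-s_i$ vanishes on the box. We call these a *linear index* and a *product index*.

## 4 Models for which the rankings agree

The following lemma explains the role of index models.

**Lemma 1.** *Let $F=G(\sum_if_i(x_i))$ be an index model as in Definition 2, with $G'>0$, and put $\delta_i=f_i(x_i)-f_i(b_i)$. Then $IG$, $IG^R$, $D$ and $Sh$ all order the features like $\delta$, ties included. Deleting in decreasing order of $\delta$ maximizes every point of the deletion curve. If $G'<0$, the same holds with $-\delta$.*

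The proof is in Appendix B. Our first theorem is a global converse that needs no smoothness.

**Theorem 1.** *Let $M\ge3$ and let $F:\mathbb R^M\to\mathbb R$ be locally Lipschitz and depend on every coordinate. The following are equivalent.*

1. *$\operatorname{sign}(IG_j-IG_k)=\operatorname{sign}(D_j-D_k)$ for all $x,b,j,k$ for which $IG_j$ and $IG_k$ are defined.*
2. *$F$ is additive, or $F(x)=G(w^Tx)$ with $G$ strictly increasing and $G'>0$ wherever it exists.*

The proof, in Appendix C, starts from a symmetry. Exchanging input and baseline negates $IG$, but it turns deletion into insertion. The ordering of two features therefore cannot depend on the remaining ones, and a theorem from utility theory gives $F=G(\sum_i f_i)$. The main work is to show that any non-linearity of $G$ forces every $f_i$ to be affine.

For analytic models, agreement on the top feature in one arbitrarily small box already determines the form of the model.

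**Theorem 2.** *Let $M\ge3$ and let $F$ be analytic on a connected open set, with no $F_i$ identically zero. Let $g$ be analytic and non-affine, with $g'>0$, on an open interval containing the range of $F$. The two rules in each row agree locally if and only if $F$ has the stated form on some box.*

| | Rules | Form of $F$ |
|---|---|---|
| (a) | $IG$ and $D$ | index model, or additive |
| (b) | $IG$ and $Sh$ | index model, or additive plus multilinear |
| (c) | $IG$ of $F$ and $IG$ of $g\circ F$ | index model |
| (d) | $IG^R$ and $D$, for a fixed $R\ge2$ | index model |

*On such a box the two complete rankings coincide. The models in row (a) are also exactly those for which, for all $x,b$ in some box, an ordering by decreasing $IG$ maximizes the deletion area.*

With two features there are no remaining coordinates to vary, and a different argument is needed.

**Theorem 3.** *Let $M=2$ and let $F$ otherwise be as in Theorem 2. Then $IG$ and $D$ agree locally if and only if, on some box, $F$ is an index model or*
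$$F=f_1(x_1)+f_2(x_2)+\beta x_1x_2 .$$

For two features, the comparisons with $Sh$ and with the deletion area are equivalent to the comparison with $D$. Theorems 2 and 3 are proved in Appendix D.

## 5 Examples

### 5.1 An additive model behind a link

Take the square link and $F(x)=(x_1+x_2^2)^2$ on the non-negative quadrant. For $b=0$ and $x=(10,3)$,
$$IG=(160,\,201),\qquad D=(280,\,261).$$
The attributions are exact and $F$ is an increasing function of an additive model. Still, $IG$ chooses the worse deletion order.

The product family is equally rigid. On the positive orthant, $G(x_1x_2x_3)$ passes the test for every analytic $G$ with $G'>0$. The model $G(x_1x_2x_3^2)$ has $F_1/F_3=x_3/(2x_1)$, which no index model has. By Theorem 2, it passes only if it is additive, that is, if $G$ is an affine function of the logarithm.

### 5.2 Gaussian Process models

**Corollary 1.** *Let $M\ge2$ and let $\mu$ be a non-constant predictive mean of either*

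- *an SVGP with squared exponential kernels and any inverse link-function as in Section 2, or*
- *logistic or probit regression, $f(x)=w_0+w^Tx$, with a non-degenerate Gaussian distribution on $(w_0,w)$.*

*Then every box contains a non-empty open set of pairs $x,b$ for which no feature with the largest $IG$ has the largest ablation effect. The same holds for $IG$ and $Sh$, and, if $M\geq3$ and $R\ge2$, for $IG^R$ and $D$.*

The proof is in Appendix E. Logistic regression with fixed weights always passes the test, so in the second case the failure is caused by posterior averaging alone.

## 6 Discussion

Agreement between Integrated Gradients and ablation is a strong structural property of the model. For the GPs of Corollary 1, an inverted ranking need not indicate an error in a quadrature or Taylor approximation, since exact attributions produce inversions as well. Index models, by contrast, are non-linear test cases on which a correct implementation must produce the optimal deletion curve for every $R$.

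**Limitations.** *Baselines:* Our results let the baseline vary, although Theorems 2 and 3 only need an arbitrarily small box. Some variation is necessary. For the single baseline $b=0$, every symmetric analytic $F$ with $\nabla F(0)\ne0$ passes near $0$, because both $IG_j-IG_k$ and $D_j-D_k$ have the form $(x_j-x_k)(F_1(0)+O(|x|))$. *Size of the failure:* We show that inversions occur, but do not bound their frequency under a data distribution. *Regularity:* Only the comparison of $IG$ with $D$, for $M\ge3$, is settled for Lipschitz models.

**Other directions.** It would be useful to know whether a model with few inversions must be close to one of the listed families. The same classification problem can also be posed for curved integration paths.

## A. List of symbols and notation

The following quantities are used where no $F_i$ vanishes. In expansions in $a$, they are evaluated at $b$.

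| Symbol | Definition |
|---|---|
| $z_i$ | $a_iF_i$ |
| $X_i$ | the vector field $F_i^{-1}\partial_i$ |
| $A_j$ | $F_{jj}/F_j^2$ |
| $C_{jl}$, $j\ne l$ | $F_{jl}/(F_jF_l)$ |
| $L_{jl}$, $j\ne l$ | $F_{jjl}/(F_j^2F_l)$ |

Note that $X_jF=1$, $X_j\log|F_j|=A_j$ and $X_l\log|F_j|=C_{jl}$.

## B. Proof of Lemma 1

Put $u_i(t)=f_i(b_i+ta_i)$. For a linear index, $u_i'(t)=\delta_i$. For a product index,
$$u_i'(t)=\frac{r_i}{1+tr_i},\qquad r_i=e^{\delta_i}-1 .$$
In both cases $u_i'(t)$ is a strictly increasing function of $\delta_i$, and this function does not depend on $i$. Since $a_iF_i(b+ta)=G'(\sum_lu_l(t))\,u_i'(t)$, the claims for $IG$ and $IG^R$ follow.

The remaining claims follow from
$$F(x^S)=G\Big(\sum_if_i(x_i)-\sum_{i\in S}\delta_i\Big).$$
If $G'<0$, apply the result to $-F$. ∎

## C. Proof of Theorem 1

Assume statement 2. If $F$ is additive, then $IG=D$. If $F=G(w^Tx)$, put $\delta_i=w_ia_i$. Then $D_j-D_k$ has the sign of $\delta_j-\delta_k$. The case $a_j=a_k=0$ is trivial, and otherwise
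$$IG_j-IG_k=(\delta_j-\delta_k)\int_0^1G'(w^T(b+ta))\,dt$$
with a positive integral. This proves statement 1.

For the rest of this appendix, assume statement 1.

### C.1 Reduction to an additive index

We use the following theorem of Debreu (1960) and Gorman (1968).

> Let $M\ge3$ and let $F:\mathbb R^M\to\mathbb R$ be continuous and depend on every coordinate. Suppose that, for every pair $j,k$, the weak order that $F$ induces on $(x_j,x_k)$ does not depend on the other coordinates. Then $F=G(\sum_if_i(x_i))$, with continuous non-constant $f_i$ and continuous, strictly increasing $G$.

The hypothesis also makes the order on each single coordinate independent of the others, so every coordinate is strictly essential in Gorman's sense.

Fix $j,k$, write $x=(x_j,x_k,y)$ and $b=(b_j,b_k,y'')$, and put $P=(b_j,x_k)$ and $Q=(x_j,b_k)$. Then $D_j-D_k=F(Q,y)-F(P,y)$. Exchanging $x$ and $b$ negates $IG$ and replaces this difference by $F(P,y'')-F(Q,y'')$. Hence, whenever $IG$ is defined,
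$$\operatorname{sign}\big(F(Q,y)-F(P,y)\big)=\operatorname{sign}\big(F(Q,y'')-F(P,y'')\big).$$

By the theorems of Rademacher and Fubini, $IG$ is defined for each $x$ and almost every $b$. Given $y,y'$ and $(x_j,x_k)$, almost every $b$ therefore serves for both inputs. So $\phi=F(\cdot,y)$ and $\tilde\phi=F(\cdot,y')$ order a dense set of pairs $(P,Q)$ alike.

By continuity, $\phi(P)>\phi(Q)$ always implies $\tilde\phi(P)\ge\tilde\phi(Q)$. We can moreover choose $(P',Q')$ in the dense set with $\phi(P)>\phi(P')>\phi(Q')>\phi(Q)$. Then
$$\tilde\phi(P)\ge\tilde\phi(P')>\tilde\phi(Q')\ge\tilde\phi(Q).$$
By symmetry, the two orders coincide. Thus $F=G(\sum_if_i(x_i))$.

### C.2 A planar lemma

The second step below is a variant of the classical chord argument (Hardy et al., 1934, Chapter III). The last step solves the functional equation of translation-invariant quasi-arithmetic means (Aczél, 1966).

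**Lemma 2.** *For $i=1,2$, let $f_i$ be Lipschitz near $y_i$ and constant on no neighborhood of $y_i$. Let $h$ be smooth with $h''(f_1(y_1)+f_2(y_2))\ne0$, and put $\delta_i=f_i(x_i)-f_i(b_i)$. Suppose that, for the model $h(f_1+f_2)$ and all $x,b$ near $y$,*
$$\delta_1=\delta_2\ \Longrightarrow\ IG_1=IG_2.\tag{2}$$
*Then each $f_i$ has an inverse $\xi_i$ near $y_i$, and $\xi_i'(u)=\beta_ie^{\kappa u}$ with $\beta_i\ne0$ and a common constant $\kappa$.*

*Proof.* Normalize $f_i(y_i)=0$. Work on small intervals $N_i\ni y_i$ such that $h''\neq0$ on $f_1(N_1)+f_2(N_2)$. Put $z=f_1(b_1)+f_2(b_2)$ and
$$U(t)=f_1(b_1+ta_1)-f_1(b_1),\qquad V(t)=f_2(b_2+ta_2)-f_2(b_2).$$
Then $IG_1=\int h'(z+U+V)\,dU$ and $IG_2=\int h'(z+U+V)\,dV$.

*Step 1: each $f_i$ is monotone on $N_i$.* Suppose $f_1$ is not. Then there are $b_1<x_1^*$ such that $f_1-f_1(b_1)$ vanishes at $x_1^*$ and has a constant strict sign on $(b_1,x_1^*)$. Let $U^*$ be the corresponding path. Choose $b_2$ where $f_2'$ exists and is non-zero.

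Let $x_1\uparrow x_1^*$, so that $\delta=\delta_1$ is non-zero and tends to $0$. Choose $a_2\sim\delta/f_2'(b_2)$ with $\delta_2=\delta$. Then $V(t)/\delta\to t$ uniformly, with bounded Lipschitz constants. By (2) and completeness, $IG_2=\frac12(h(z+2\delta)-h(z))$. Dividing by $\delta$ and passing to the limit gives
$$\int_0^1h'(z+U^*(t))\,dt=h'(z).$$
This is impossible, since $h'$ is strictly monotone and $U^*$ has a strict sign on $(0,1)$. The argument for $f_2$ is symmetric.

*Step 2: $\delta_1=\delta_2$ implies $U\equiv V$.* Otherwise, restrict the segment to a component of $\{U\ne V\}$. This gives a pair with $\delta_1=\delta_2$ for which $U-V$ has a strict sign on $(0,1)$. The common increment is non-zero, since otherwise the monotone paths $U,V$ would both vanish. Hence $U+V$ is monotone and non-constant, and integration by parts gives the contradiction
$$0=IG_1-IG_2=-\int_0^1h''(z+U+V)\,(U-V)\,d(U+V)\neq0 .$$

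*Step 3: each $f_i$ is strictly monotone near $y_i$.* Take $b_1<y_1<x_1$ with $|\delta_1|$ smaller than the length of $f_2(N_2)$. Note that $\delta_1\ne0$. We can arrange $\delta_2=\delta_1$ for a continuum of values $f_2(b_2)$. If $f_1$ were constant on a subinterval of $[b_1,x_1]$, Step 2 would make $f_2$ constant on intervals at uncountably many different levels. This is impossible. Again, $f_2$ is symmetric.

*Step 4: the inverses.* By Step 2, for all small $u,v$, the quantity $\xi_1(u+\sigma)$ is a non-constant affine function of $\xi_2(v+\sigma)$ as $\sigma$ ranges over a fixed interval around $0$. A monotone function has points of differentiability in every interval. Hence both $\xi_i$ are differentiable everywhere near $0$, with non-zero derivatives because the $f_i$ are Lipschitz.

With $\ell_i=\log|\xi_i'|$, we obtain
$$\ell_1(u+\sigma)-\ell_1(u)=\ell_2(v+\sigma)-\ell_2(v).$$
Both sides depend on $\sigma$ alone. This function of $\sigma$ is measurable and locally additive, so it equals $\kappa\sigma$. ∎

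### C.3 Smoothing the link

If $G$ is affine, then $F$ is additive and we are done. Otherwise there is an interior point $z_0$ of its domain such that $G$ is affine on no neighborhood of $z_0$. We show that $f_1$ and $f_2$ are affine. The same argument applies to any pair of features.

Let $I_1,I_2,I_0$ be the ranges of $f_1$, $f_2$ and $\sum_{i>2}f_i$. Write $z_0=u_0+v_0+c_0$ with interior points of these intervals. The distribution $G''$ vanishes on no neighborhood of $z_0$. So there is a smooth $\chi\ge0$, compactly supported in the interior of $I_0$, such that
$$h(z)=\int G(z+c)\chi(c)\,dc$$
satisfies $h''(u_0+v_0)\ne0$. The function $h$ is smooth on an open interval containing $I_1+I_2$, and $h'>0$ because $G$ is strictly increasing.

Each $F^{(c)}=G(f_1+f_2+c)$ is a two-dimensional slice of $F$. For $c\in\operatorname{supp}\chi$, the other coordinates can be chosen in a compact set, so these slices are locally Lipschitz uniformly in $c$. Hence
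$$h(f_1+f_2)=\int F^{(c)}\chi(c)\,dc$$
is locally Lipschitz. Since $h^{-1}$ is smooth, so are $f_1$ and $f_2$.

Fix a planar pair with $\delta_1=\delta_2$. The monotone function $G$ is differentiable almost everywhere. By Fubini's theorem, $IG_1$ and $IG_2$ of $F^{(c)}$ are therefore defined for almost every $c$. They are equal, because $D_1=D_2$. Integrating against $\chi$, with dominated convergence to differentiate under the integral, proves (2) for $h(f_1+f_2)$.

### C.4 From local to global

Choose boundary points $y_1$ of $f_1^{-1}(u_0)$ and $y_2$ of $f_2^{-1}(v_0)$. Lemma 2 applies there. Extend the resulting $\xi_i$ to $\mathbb R$ by their formulas, and consider the largest open interval of values $s$ around $0$ on which
$$f_1(\xi_1(u_0+s))=u_0+s,\qquad f_2(\xi_2(v_0-s))=v_0-s .$$
At a finite endpoint both identities still hold, neither $f_i$ is locally constant, and $f_1+f_2=u_0+v_0$. Lemma 2 then shows that both $f_i$ are analytic near these points, so the identities extend further. The interval is therefore $\mathbb R$.

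If $\kappa\ne0$, then $\xi_1$ has a finite limit at one end, and $f_1$ is unbounded near that limit. This contradicts continuity. Hence $\kappa=0$, the $\xi_i$ are affine bijections of $\mathbb R$, and so are $f_1$ and $f_2$.

After absorbing a constant, $F=G(w^Tx)$. Finally, suppose $G'(z)=0$ for some $z$. Take $w^Tb=z$ and $(w_ia_i)_i=(1,-1,0,\dots,0)$. Then $IG_1=IG_2=0$ but $D_1>0>D_2$, a contradiction. ∎

## D. Proofs of Theorems 2 and 3

For index models, sufficiency follows from Lemma 1. In row (c), note that $g\circ F$ has the same index as $F$. For additive models, $IG=D$ and this order is optimal for deletion. For additive plus multilinear models, $IG=Sh$ (Sun and Sundararajan, 2011). By (1), this also covers the extra family in Theorem 3.

To prove necessity, we pass to smaller boxes freely and assume that no $F_i$ vanishes.

### D.1 From the top feature to ties

**Lemma 3.** *Let $\Phi,\Psi$ be attribution rules that are analytic in $(b,a)$, with $i$-th components $z_i+O(|a|^2)$. If they agree locally, then on some box $\Psi_j=\Psi_k$ implies $\Phi_j=\Phi_k$, for all $j,k$.*

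*Proof.* Near a point $(b_0,0)$, the function $\Psi_j-\Psi_k$ has non-zero derivative in $a_k$. Its zero set is thus a connected analytic graph, across which it changes sign.

On this graph, take a point with $z_j=\varepsilon>0$ small and $a_l=0$ for $l\ne j,k$. Near this point, $j$ and $k$ are strictly ahead of all other features under both rules. Agreement gives
$$(\Phi_j-\Phi_k)(\Psi_j-\Psi_k)\ge0\tag{3}$$
there. Hence $\Phi_j-\Phi_k$ vanishes on an open part of the graph, and by analyticity on all of it. ∎

The conclusion for $(\Phi,\Psi)=(IG,D)$ also follows if an ordering by $IG$ always maximizes the deletion area. Exchanging the first two features changes only the first point of the curve, so optimality again gives (3). The last assertion of Theorem 2 therefore follows from the proof of row (a).

For fixed $b$, the tie surface has tangent hyperplane $\{z_j=z_k\}$ at $a=0$. If a function $P(a)+O(|a|^{n+1})$, with $P$ a homogeneous polynomial of degree $n$, vanishes on the surface, then $P$ vanishes on this hyperplane. We use this repeatedly.

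### D.2 Recognizing index models

Equality of the $C_{jl}$ is the separability condition of Leontief (1947).

**Lemma 4.** *Suppose that all $C_{jl}$ equal one function $C$. If $M\ge3$, then $C$ is locally a function of $F$. For $M\geq2$, if $C$ is a function of $F$ and all $A_j$ equal one function $A$, then $F$ is locally an index model.*

*Proof.* For distinct $j,k,l$, differentiating $F_{jl}=CF_jF_l$ gives
$$F_{jkl}=F_jF_kF_l\,(X_kC+2C^2).$$
By symmetry, all $X_kC$ coincide. So $\nabla C$ is parallel to $\nabla F$, which proves the first claim.

For the second, choose $h$ with $h'>0$ and $h''=-Ch'$. The mixed derivatives of $h\circ F$ vanish, so $h\circ F=\sum_if_i(x_i)$. Moreover,
$$\frac{f_i''}{(f_i')^2}=\frac{A-C}{h'(F)} .$$
The left side depends only on $x_i$, and the right side does not depend on $i$. Both therefore equal a constant $\kappa$. If $\kappa=0$, all $f_i$ are affine. Otherwise $f_i=-\kappa^{-1}\log|x_i-s_i|$ up to constants. ∎

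### D.3 Derivation for two features

**Lemma 5.** *Let $M=2$ and suppose that $D_1=D_2$ implies $IG_1=IG_2$ on a box. Put $\rho=F_{12}$. Then $X_1\rho=X_2\rho$. If $\rho$ is not constant, then also $A_1=A_2$.*

*Proof. Step 1: two differential equations.* Write $b=c-(u,v)$ and $x=c+(u,v)$. Introduce the constant-coefficient operators $d=u\partial_1-v\partial_2$ and $e=u\partial_1+v\partial_2$. For $u,v=O(\varepsilon)$, Taylor expansion at $c$ gives
$$\tfrac12(D_1-D_2)=\Big(d+\frac{d^3}6+\frac{d^5}{120}\Big)F+O(\varepsilon^7),$$
$$\tfrac12(IG_1-IG_2)=\Big(d+\frac{de^2}6+\frac{de^4}{120}\Big)F+O(\varepsilon^7).$$
There are ties $D_1=D_2$ with $u=\varepsilon/F_1(c)$ and $v=\varepsilon/F_2(c)+O(\varepsilon^3)$. Along them, subtracting the expansions and using $e^2-d^2=4uv\,\partial_1\partial_2$ yields
$$\frac{d\rho}6+\frac{(de^2+d^3)\rho}{120}=O(\varepsilon^5).\tag{4}$$
The term of order $\varepsilon$ gives $X_1\rho=X_2\rho$. Locally, $F$ therefore solves the wave equation
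$$F_{12}=\varphi(F).$$

Suppose $\rho$ is not constant, and shrink the box so that $\varphi\varphi'\ne0$. Put
$$\theta=\varphi'/\varphi,\qquad\psi=\varphi''/\varphi',\qquad C=C_{12},\qquad\Delta=A_1-A_2,\qquad\Sigma=A_1+A_2 .$$
At a tie, $F$ takes the same value at $c\pm(u,-v)$, and hence so does $\rho$. Thus $d\rho+d^3\rho/6=O(\varepsilon^5)$. Eliminating $d\rho$ from (4) gives
$$7\,d^3\rho=3\,de^2\rho\qquad\text{for }(u,v)=(1/F_1(c),1/F_2(c)).$$

For these $u,v$ we have $dF=d\rho=0$, $eF=2$ and $deF=\Delta$ at $c$. Also
$$de^2F=d^3F=T,\qquad\text{where }T=F_{111}/F_1^3-F_{222}/F_2^3 .$$
The chain rule gives $d^3\rho=\varphi'T$ and $de^2\rho=\varphi'T+4\varphi''\Delta$. Therefore
$$T=3\psi\Delta.\tag{5}$$

*Step 2: a closed system.* For $\{i,j\}=\{1,2\}$, direct differentiation gives
$$X_iA_i=\frac{F_{iii}}{F_i^3}-2A_i^2,\qquad X_jA_i=C(\theta-2A_i),\qquad X_iC=C(\theta-A_i-C).$$
Put $Z=X_1-X_2$ and $W=X_1+X_2$. Then $ZF=0$, $WF=2$ and, using (5),
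$$ZC=-C\Delta,\qquad WC=C(2\theta-\Sigma-2C),\tag{6}$$
$$Z\Sigma=\Delta(3\psi-2\Sigma+2C),\tag{7}$$
$$W\Sigma-Z\Delta=4C(\theta-\Sigma),\tag{8}$$
$$W\Delta=\Delta(3\psi-2\Sigma-2C).\tag{9}$$

*Step 3: $\Delta$ vanishes.* Suppose $\Delta\ne0$ somewhere. By (6), $(F,C)$ are local coordinates there, and $Z=-C\Delta\,\partial_C$. We work on a coordinate rectangle, with primes denoting derivatives in $F$.

Equation (7) becomes $C\partial_C\Sigma=2\Sigma-3\psi-2C$, so that
$$\Sigma=\tfrac32\psi+2C+\gamma C^2$$
for a function $\gamma(F)$. With $\tau=2\theta-\frac32\psi$, equation (6) gives
$$W=2\partial_F+(\tau-4C-\gamma C^2)\,C\partial_C .$$
Put $E=\Delta^2$, so that $Z\Delta=-\frac12C\partial_CE$. Equation (8) becomes
$$\tfrac12C\partial_CE=-3\psi'-3\psi C-2(\gamma'+\gamma\tau)C^2+6\gamma C^3+2\gamma^2C^4 .$$
Hence $E=-6\psi'\log|C|+\sum_{n=0}^4E_n(F)\,C^n$, where
$$E_1=-6\psi,\qquad E_2=-2(\gamma'+\gamma\tau),\qquad E_3=4\gamma,\qquad E_4=\gamma^2 .$$

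Equation (9) reads $WE+(12C+4\gamma C^2)E=0$. The functions $C^n$ and $C^n\log|C|$ are linearly independent, so we may compare coefficients. The coefficient of $C\log|C|$ gives $\psi'=0$. With $E_{-1}=0$, the coefficient of $C^n$ for $n=1,2,3$ then gives
$$2E_n'+n\tau E_n+4(4-n)E_{n-1}+(6-n)\gamma E_{n-2}=0 .$$

For $n=3$, this is $8\gamma(\theta-3\psi)=0$. If $\gamma\neq0$ on an interval, then $\theta=3\psi$ is constant there. But $\theta'=\theta(\psi-\theta)=-\frac23\theta^2\neq0$. So $\gamma\equiv0$ and $E_2=E_3=E_4=0$.

The cases $n=2$ and $n=1$ now give $E_1=0$ and $E_0=0$. Thus $\Delta^2=0$, a contradiction. By analyticity, $A_1=A_2$ on the whole box. ∎

*Proof of Theorem 3.* By Lemma 3, we may apply Lemma 5. If $F_{12}$ is constant, then $F=f_1+f_2+\beta x_1x_2$. Otherwise $A_1=A_2$, and (6) gives $ZC=0$. So $C$ is locally a function of $F$, and Lemma 4 applies. ∎

### D.4 Derivation for ablation: rows (a) and (d)

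From now on $M\ge3$. Put $\eta=\frac12$ for $IG$ and $\eta=\frac{R+1}{2R}$ for $IG^R$. Up to $O(|a|^3)$, the attribution of feature $j$ and its ablation effect are, respectively,
$$z_j+\eta z_j\Big(A_jz_j+\sum_{l\ne j}C_{jl}z_l\Big)\qquad\text{and}\qquad z_j+\tfrac12A_jz_j^2+z_j\sum_{l\ne j}C_{jl}z_l .$$
By Lemma 3, on the hyperplane $z_j=z_k=z$ we have
$$(\eta-\tfrac12)(A_j-A_k)z^2+(\eta-1)\,z\sum_{l\ne j,k}(C_{jl}-C_{kl})z_l=0 .$$
Since $\eta\ne1$, we get $C_{jl}=C_{kl}$ for all distinct $j,k,l$. As $C_{jl}=C_{lj}$, all these functions equal one $C$, which is a function of $F$ by Lemma 4.

In row (d) we also have $\eta\ne\frac12$. So all $A_j$ coincide, and $F$ is an index model.

In row (a), $F$ is additive if $C\equiv0$. Otherwise, shrink the box so that $C\ne0$. Lemma 5, applied to the slices in coordinates $j,k$, gives
$$0=(X_j-X_k)\big(CF_jF_k\big)=CF_jF_k\,(A_j-A_k),$$
and Lemma 4 applies again.

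### D.5 Derivation for Shapley values: row (b)

Expand $F(b+a)$ in monomials $a^\nu$. Integrated Gradients give feature $j$ the fraction $\nu_j/|\nu|$ of each monomial. The Shapley value divides it equally among the features that occur in it. Up to degree three, these shares differ only for the monomials $a_j^2a_l$. Therefore
$$IG_j-Sh_j=\frac1{12}\sum_{l\ne j}\big(L_{jl}z_j^2z_l-L_{lj}z_jz_l^2\big)+O(|a|^4).$$
Subtract the same expression for $k$, restrict to $z_j=z_k=z$ and use Lemma 3. The coefficients of $z^3$ and $z^2z_l$ give $L_{jk}=L_{kj}$ and $L_{jl}=L_{kl}$. Hence all $L_{jl}$ equal one function $L$.

If $L\equiv0$, each $F_{jj}$ depends only on $x_j$. Subtracting an additive function leaves a multilinear one.

Otherwise, shrink the box so that $L\ne0$. Then $F_{jk}$ is non-constant on every slice in coordinates $j,k$. By (1) and Lemma 5, all $A_j$ equal one function $A$. Differentiating $F_{jj}=AF_j^2$ gives
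$$L=X_lA+2A\,C_{jl}\qquad(j\ne l).$$
Since $L\neq0$, the function $A$ is not identically zero. Where $A\ne0$, the function $C_{jl}$ does not depend on $j$. So all $C_{jl}$ coincide, and Lemma 4 applies.

### D.6 Derivation for a change of link: row (c)

Apply Lemma 3 with $\Psi$ the Integrated Gradients of $F$, and $\Phi$ those of $g\circ F$ divided by $g'(F(b))$. Put
$$\omega(t)=a_jF_j(b+ta)-a_kF_k(b+ta).$$
The derivative $Q(a)=\omega'(0)$ is a quadratic form in $a$. On the tie surface we have $\int_0^1\omega=0$, and hence $\omega(t)=(t-\frac12)Q(a)+O(|a|^3)$. Consequently, on that surface,
$$0=\int_0^1\big[g'(F(b+ta))-g'(F(b))\big]\,\omega(t)\,dt=\frac{g''(F(b))}{12}\Big(\sum_iz_i\Big)Q(a)+O(|a|^4).$$
Shrink the box so that $g''\circ F\neq0$. Then $Q$ vanishes on the hyperplane $z_j=z_k=z$, where it equals
$$(A_j-A_k)z^2+z\sum_{l\ne j,k}(C_{jl}-C_{kl})z_l .$$
All $A_j$ coincide and all $C_{jl}$ coincide, so Lemma 4 completes the proof of Theorem 2. ∎

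## E. Proof of Corollary 1

In both cases, $m$ and $v$ are analytic and $v>0$. The Gaussian expectation of $g$ is analytic in the means and positive variances, so $\mu$ is analytic on $\mathbb R^M$.

The function $\mu$ also has directional limits: there is a function $\Lambda$ such that $\mu(x)\to\Lambda(n)$ whenever $|x|\to\infty$ and $x/|x|\to n$. For squared exponential kernels, $m$ and $v$ tend to their prior values and $\Lambda$ is constant. For logistic and probit regression, bounded convergence gives $\Lambda(n)=\mathbb P(w^Tn>0)$.

Each form in Theorems 2 and 3 implies a differential identity on a box, which extends to $\mathbb R^M$ by analyticity. We exclude these identities in turn, writing $e_k$ for the coordinate vectors.

*Linear index.* If $\mu$ is invariant under translation in a direction $n$, then $\mu\equiv\Lambda(n)$, which is excluded. So no partial derivative of $\mu$ vanishes identically, and $\mu$ has no linear index.

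*Product index.* Here $\mu$ would be invariant under
$$(x_1-s_1,\ x_2-s_2)\mapsto\big(e^t(x_1-s_1),\ e^{-t}(x_2-s_2)\big).$$
Letting $t\to\infty$ gives $\mu=\Lambda(e_1)$ on the half-space $x_1>s_1$. Then $\mu$ is constant.

*Additive plus multilinear.* Here $\partial_1^2\partial_2\mu\equiv0$. Thus $\mu(x+te_2)-\mu(x)$ is affine in $x_1$, and it tends to $0$ as $x_1\to\infty$. It vanishes identically, which was excluded in the first case.

By Theorems 2 and 3, every box therefore contains a pair $x,b$ at which the two rules have disjoint sets of maximizers. By continuity, this persists on a neighborhood of that pair. ∎
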